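\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Gpr}{\mathbf{\Gamma}_{\mathrm{pr}}}
\newcommand{\Gobs}{\mathbf{\Gamma}_{\mathrm{obs}}}
\newcommand{\Geps}{\mathbf{\Gamma}_{\epsilon}}
\newcommand{\Gpos}{\mathbf{\Gamma}_{\mathrm{pos}}}
\newcommand{\hGpos}{\widehat{\mathbf{\Gamma}}_{\mathrm{pos}}}
\newcommand{\mpos}{\boldsymbol{\mu}_{\mathrm{pos}}}
\newcommand{\hmpos}{\widehat{\boldsymbol{\mu}}_{\mathrm{pos}}}
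\newcommand{\Lpr}{\mathbf{L}_{\mathrm{pr}}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\hF}{\widehat{\mathbf{F}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\hG}{\widehat{\mathbf{G}}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pj}{\mathbf{\Pi}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\dobs}{d_{\mathrm{obs}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title{Spectrally optimal reduced dynamical models for Bayesian smoothing with compatible priors and equidistant observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal rank-$r$ approximation of the forward model of a linear Gaussian inverse problem has error $\sigma_{r+1}$ in the prior- and noise-weighted spectral norm, where the $\sigma_i^2$ are the eigenvalues of the prior-preconditioned Hessian. When the unknown is the initial state of a linear time-invariant system, this approximation is in general not a dynamical system of order $r$, and balancing methods have been developed to imitate it. We show that the same accuracy is available within the class of dynamical systems. For any finite number of equidistant observations with stationary noise, and any possibly singular prior that is compatible with the dynamics, stable discrete-time models of order $r$ meet every tolerance $\gamma>\sigma_{r+1}$. Their posterior covariance lies between the exact one and $1+\gamma^2$ times the exact one, and their posterior mean obeys a matching bound. No forward model of rank $r$ achieves this for $\gamma<\sigma_{r+1}$. The proof is constructive. For the Bayes risk and the expected Kullback--Leibler divergence, the price of the dynamical structure is at most a factor $r+1$ at order $r$, which is sharp, and at most a factor two at order $2r$. For ensemble priors built from more than $4(r+1)$ samples of a compatible prior, and more than $r$ observation times, we obtain the optimal expected spectral error up to a factor five. Examples show that likelihood-informed and prior-driven balanced truncation can miss the optimum by an arbitrarily large factor.
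\end{abstract}

\section{Introduction}

A linear Gaussian inverse problem consists of an observation model $\mb m=\G\mb p+\boldsymbol\epsilon$ together with independent Gaussian laws for the unknown $\mb p$ and the noise $\boldsymbol\epsilon$. The posterior is Gaussian. It differs appreciably from the prior only in directions that belong to large eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ of the prior-preconditioned Hessian. Keeping the first $r$ of these directions gives the optimal low-rank (OLR) approximation \cite{Flath,Spantini}, which is the benchmark for all other approximations of rank $r$.

In the smoothing problem of data assimilation, $\mb p$ is the initial state of a large linear time-invariant (LTI) system and $\mb m$ collects noisy outputs at $n$ times. Model order reduction (MOR) replaces this system by an LTI system of order $r$. The resulting forward model has rank at most $r$, but it is far more constrained than a general matrix of that rank. For scalar outputs, the $r$-dimensional subspaces of the data space form a family of dimension $r(n-r)$, whereas the output spaces of systems of order $r$ are determined by $r$ poles.

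This raises the question of how much posterior accuracy must be given up in order to have a dynamical system. Balancing methods come close to the OLR benchmark in some experiments \cite{Qian,KQF}, and posterior error bounds for prior-driven balancing were proved by K\"onig and Lie \cite{KL}. To our knowledge, the best accuracy that a reduced system can reach from finitely many observations has not been determined.

\subsection{Contributions}

Our results on finite data assume equidistant observation times and stationary noise. The prior covariance may be singular, and the number of outputs is arbitrary.

First, we prove that in the weighted spectral norm no accuracy is lost if the prior is \emph{compatible}, meaning that the dynamics do not increase the prior covariance. The infimum of the error over stable discrete-time systems of order $r$ is exactly $\sigma_{r+1}$, and the same systems are optimal for the worst-direction errors of the posterior mean and covariance (Theorem~\ref{thm:main}). Apart from stability, this also holds when the dynamics do not decrease the prior covariance. If $\sigma_r>\sigma_{r+1}$, a variant reproduces the OLR posterior covariance exactly (Corollary~\ref{cor:exact}). We also prove the analogous equality for compatible priors and continuous observation on a finite interval (Theorem~\ref{thm:cont}).

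Second, under the same hypotheses we treat losses that sum over all directions: the Bayes risk, the squared F\"orstner distance and the expected Kullback--Leibler divergence. At order $k\ge r$, their infimum is at most $(k+1)/(k+1-r)$ times the rank-$r$ optimum (Corollary~\ref{cor:loss}). For the first and the last loss, the factor $r+1$ at $k=r$ is sharp.

Third, we consider incompatible priors. For an ensemble prior sampled from a compatible law, we bound the expected spectral error by an explicit multiple of the expected optimum, provided that $r<n$ and the ensemble has more than $r+2$ members (Theorem~\ref{thm:ens}). For an arbitrary prior, we give an exact variational formula for the best error of stable models (Theorem~\ref{thm:general}).

Explicit examples show that some condition on the prior is needed, and that the balancing methods of \cite{Qian,KQF,KL} are not within any fixed factor of the optimum, even for compatible priors.

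\subsection{Related literature}

The OLR approximation was proposed in \cite{Flath} and proved optimal in \cite{Spantini}. Singular priors are treated in \cite{KQF,LSU}, and projections of the data in \cite{Giraldi}.

Compatible priors were introduced in \cite{Qian}, together with a likelihood-informed balanced truncation that we call OLR-BT, as in \cite{KL}. This method recovers the OLR covariance in a limit of dense observations on an infinite horizon. A time-limited version appears in \cite{KF}, and prior-driven balanced truncation (PD-BT) in \cite{KQF}. In \cite{KL}, the posterior error is bounded by the error in the square root of the prior-preconditioned Hessian, and this square root is identified with a sampled impulse response. That observation is our starting point. The resulting bounds for PD-BT and its time-limited version PD-TLBT contain constants that are defined through the reduced model, and they make no comparison with the OLR error. Subsequent work gives error bounds for static problems \cite{LSU} and a reduction method for nonlinear smoothing \cite{YQ}.

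The closest mathematical antecedent is the Adamyan--Arov--Krein (AAK) theorem on optimal Hankel-norm approximation \cite{AAK,Glover}. For a stable system, white noise and infinitely many observations, the analogue of Theorem~\ref{thm:matrix} follows from its matrix-valued version, because a compatible prior is a reachability Gramian. The AAK theorem itself fails for finite Hankel matrices; see the discussion in \cite{Floater}. We take from \cite{BH,TV} the idea of looking for an invariant subspace on which an indefinite form is negative. For finite data the shift is only partially defined and must first be extended. Partially defined shifts also occur in relaxed commutant lifting \cite{FFK} and in the extension theory of indefinite Toeplitz forms \cite{Iohvidov}.

In approximation-theoretic terms, we exhibit optimal subspaces for a Kolmogorov width that are output spaces of LTI systems. Optimal subspaces are generally not unique \cite{Floater}, and structured ones are known for time- and band-limited functions \cite{Melkman}. Widths of Hankel operators are related to MOR in \cite{UG}.

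\subsection{Outline}

Section~\ref{sec:prelim} describes the smoothing problem and the OLR benchmark. Section~\ref{sec:matrix} states the matrix theorem on which our results rest, and Section~\ref{sec:bounds} derives the error bounds. Section~\ref{sec:examples} contains the examples. We discuss model error and nonlinear dynamics in Section~\ref{sec:further} and conclude in Section~\ref{sec:conclusion}. Appendix~\ref{app:aux} collects auxiliary results, and Appendix~\ref{app:proof} proves the matrix theorem.

\subsection{Notation}

We write $\norm{\cdot}_\infty$ for the spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, $\norm{\cdot}_2$ for the Euclidean norm, $\dagger$ for the Moore--Penrose inverse, and $\preceq$ for the Loewner order. Singular values $\sigma_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$ are listed in nonincreasing order, and singular values beyond the rank are zero. A propagator $\T$ is \emph{stable} if its spectral radius is less than one. All matrices are real.

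\section{Preliminaries}\label{sec:prelim}

We first fix the inverse problem, then the class of reduced models, and finally the measures of posterior error.

\subsection{Setting}

\begin{assumption}\label{ass:gauss}
The data are $\mb m=\G\mb p+\boldsymbol\epsilon$ with $\G\in\R^{\dobs\times d}$. The vectors $\mb p\sim\mathcal N(\mb 0,\Gpr)$ and $\boldsymbol\epsilon\sim\mathcal N(\mb 0,\Gobs)$ are independent, with $\Gpr\succeq0$ and $\Gobs\succ0$.
\end{assumption}

Write $\Gpr=\Lpr\Lpr^\top$, where $\Lpr\in\R^{d\times s}$ has full column rank, and set
\[
\F=\Gobs^{-1/2}\G\Lpr,\qquad \sigma_i=\sigma_i(\F),\qquad \mb z=\Gobs^{-1/2}\mb m .
\]
Then $\F^\top\F$ is the prior-preconditioned Hessian, and the posterior has mean and covariance
\begin{equation}\label{eq:post}
\mpos=\Lpr(\I+\F^\top\F)^{-1}\F^\top\mb z,\qquad
\Gpos=\Lpr(\I+\F^\top\F)^{-1}\Lpr^\top .
\end{equation}
An approximate forward model $\hG$ defines $\hF=\Gobs^{-1/2}\hG\Lpr$. Substituting $\hF$ for $\F$ in \eqref{eq:post} gives $\hmpos$ and $\hGpos$. We measure the error of the mean by
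\[
\mb M=\E\big[(\mpos-\hmpos)(\mpos-\hmpos)^\top\big],
\]
where the data follow the exact model.

\subsection{Forward model from an LTI system}

Fix $n\ge2$ and let $\dobs=n\dout$. For a square matrix $\T$ and a matrix $\mb C$ with $\dout$ rows, define
\[
\Ob(\mb C,\T)=\begin{bmatrix}\mb C\\ \mb C\T\\ \vdots\\ \mb C\T^{n-1}\end{bmatrix}.
\]

\begin{assumption}\label{ass:lti}
We have $\G=\Ob(\mb C,\T)$, and $\Gobs$ is block Toeplitz with blocks of size $\dout$.
\end{assumption}

This includes the system $\dot{\mb x}=\mb A\mb x$, $\mb x(0)=\mb p$, whose output $\mb C\mb x$ is observed at times $t_k=t_1+(k-1)\Delta t$ with independent $\mathcal N(\mb 0,\Geps)$ errors. One takes $\T=e^{\mb A\Delta t}$ and replaces $\mb C$ by $\mb Ce^{\mb At_1}$. We assume neither stability nor minimality.

A covariance $\mb P$ is \emph{compatible} if $\T\mb P\T^\top\preceq\mb P$. This follows from the condition $\mb A\mb P+\mb P\mb A^\top\preceq0$ of \cite{Qian}, by differentiating $e^{\mb At}\mb Pe^{\mb A^\top t}$. It holds for the stationary covariance of a system driven by white noise. We call $\mb P$ \emph{anticompatible} if $\T\mb P\T^\top\succeq\mb P$. The steady-state forecast covariance of a Kalman filter without model error is anticompatible, since it satisfies $\mb P=\T\mb P^{\mathrm a}\T^\top$ with an analysis covariance $\mb P^{\mathrm a}\preceq\mb P$.

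A \emph{reduced model of order $r$} is a forward model
\begin{equation}\label{eq:rom}
\hG=\mb O_r\mb V_r^\top,\qquad \mb O_r=\Ob(\mb C_r,\T_r),
\end{equation}
with $\T_r\in\R^{r\times r}$, $\mb C_r\in\R^{\dout\times r}$ and $\mb V_r\in\R^{d\times r}$. We do not require $\T_r$ to be a projection of $\T$. Lower orders are included by padding with zeros. At order $\dobs$ the block shift gives $\mb O_r=\I$ and hence zero error, so we always take $1\le r<\dobs$.

Given $(\mb C_r,\T_r)$, the \emph{least-squares model} uses $\mb V_r^\top=(\Gobs^{-1/2}\mb O_r)^\dagger\Gobs^{-1/2}\G$. It satisfies $\hF=\Pj\F$, where $\Pj$ is the orthogonal projector onto $\ran\Gobs^{-1/2}\mb O_r$. It minimizes $\norm{\F-\hF}_\infty$ over $\mb V_r$, because $(\I-\Pj)\F=(\I-\Pj)(\F-\hF)$ for every choice of $\mb V_r$.

\subsection{Optimal low-rank approximation}

For any orthogonal projector $\Pj$, let $\nu_1\ge\dots\ge\nu_s\ge0$ be the eigenvalues of
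\[
(\I+\F^\top\Pj\F)^{-1}\F^\top(\I-\Pj)\F .
\]
If $\hF=\Pj\F$, then the numbers $1+\nu_i$ are the eigenvalues of $\hGpos$ relative to $\Gpos$ on $\ran\Lpr$. The next lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:proj}
Under Assumption~\ref{ass:gauss}, let $\hF=\Pj\F$ for an orthogonal projector $\Pj$ of rank at most $r$. Then $\mathcal N(\hmpos,\hGpos)$ is the conditional law of $\mb p$ given $\Pj\mb z$, and
\begin{equation}\label{eq:nu}
0\preceq\mb M=\hGpos-\Gpos\preceq\nu_1\Gpos,\qquad
\sigma_{r+i}^2\le\nu_i\le\min\{\norm{\F-\hF}_\infty^2,\sigma_i^2\}.
\end{equation}
If any square-integrable function of $\Pj\mb z$ is used in place of $\hmpos$ and gives $\mb M\preceq\gamma^2\Gpos$, then $\gamma^2\ge\nu_1$.
\end{lemma}

For a continuous nondecreasing function $f$ with $f(0)=0$, put $\mathcal L_f=\sum_if(\nu_i)$. By \eqref{eq:nu}, the following three choices give standard losses.
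\begin{itemize}
\item $f(\nu)=\nu$ gives the Bayes risk $\operatorname{trace}(\Gpos^\dagger\mb M)$ of the mean.
\item $f(\nu)=\log^2(1+\nu)$ gives the squared F\"orstner distance between the covariances on $\ran\Lpr$.
\item $f(\nu)=\frac12\log(1+\nu)$ gives $\E\,D_{\mathrm{KL}}\big(\mathcal N(\mpos,\Gpos)\,\|\,\mathcal N(\hmpos,\hGpos)\big)$.
\end{itemize}
The OLR approximation projects onto the leading $r$ left singular vectors of $\F$. It has $\norm{\F-\hF}_\infty=\sigma_{r+1}$ and $\nu_i=\sigma_{r+i}^2$, so its loss is $\mathcal L_f^{\mathrm{OLR}}(r)=\sum_{i>r}f(\sigma_i^2)$.

\section{Optimal subspaces generated by LTI systems}\label{sec:matrix}

In this section we isolate the structure that a compatible prior imposes on the data. Let
\[
\mb E_0=\begin{bmatrix}\I\\ \mb 0\end{bmatrix},\quad
\mb E_1=\begin{bmatrix}\mb 0\\ \I\end{bmatrix}\in\R^{\dobs\times(\dobs-\dout)},\qquad
\nabla\mb K=\mb E_0^\top\mb K\mb E_0-\mb E_1^\top\mb K\mb E_1 .
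\]
Thus $\nabla\mb K$ compares the first $n-1$ observation times with the last $n-1$. It vanishes exactly when $\mb K$ is block Toeplitz. A matrix $\mb O$ with first block row $\mb C$ equals $\Ob(\mb C,\T)$ if and only if
\begin{equation}\label{eq:shift}
\mb E_1^\top\mb O=\mb E_0^\top\mb O\T .
\end{equation}
In that case, for every symmetric $\mb P$,
\begin{equation}\label{eq:disp}
\nabla(\mb O\mb P\mb O^\top)=\mb E_0^\top\mb O\,(\mb P-\T\mb P\T^\top)\,\mb O^\top\mb E_0 .
\end{equation}

\begin{theorem}\label{thm:matrix}
Let $\mb K\succeq0$ and $\mb R\succ0$ be $\dobs\times\dobs$ matrices with $\nabla\mb K\succeq0$ and $\nabla\mb R\preceq0$. Let $1\le r<\dobs$ and $\lambda=\lambda_{r+1}(\mb R^{-1/2}\mb K\mb R^{-1/2})$. For every $\gamma^2>\lambda$ there are $\mb C_r\in\R^{\dout\times r}$ and a stable $\T_r\in\R^{r\times r}$ such that
\begin{equation}\label{eq:matrix}
\mb q^\top\mb K\mb q\le\gamma^2\,\mb q^\top\mb R\mb q\qquad\text{for all }\mb q\in\ker\Ob(\mb C_r,\T_r)^\top .
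\end{equation}
If $r<n$, then \eqref{eq:matrix} can be achieved for $\gamma^2=\lambda$, with $\T_r$ of spectral radius at most one.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. By the Courant--Fischer theorem, the inequality in \eqref{eq:matrix} cannot hold on any subspace of codimension at most $r$ when $\gamma^2<\lambda$. The theorem therefore says that the infimum in the min-max formula for $\lambda$ can be restricted to subspaces generated by stable LTI systems.

For $\gamma^2>\lambda$, the proof shows that the following construction succeeds.
\begin{enumerate}
\item Form $\mb H=\mb K-\gamma^2\mb R+\eta\diag(n\I,(n-1)\I,\dots,\I)$, with $\eta>0$ chosen so that $\mb H$ is invertible and has at most $r$ positive eigenvalues.
\item Find $\mb X_0,\mb X_1\in\R^{\dobs\times\dout}$ with $\mb E_0^\top\mb H\mb X_0=\mb E_1^\top\mb H\mb X_1$ and $\mb X_0^\top\mb H\mb X_0\succ\mb X_1^\top\mb H\mb X_1$. If necessary, perturb $\mb X_0$ slightly to make $[\mb E_0,\mb X_0]$ invertible.
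\item Form the block companion matrix $\mb Z=[\mb E_1,\mb X_1][\mb E_0,\mb X_0]^{-1}$.
\item Compute a basis $\mb O$ of the invariant subspace of $\mb Z^\top$ that belongs to the open unit disc. Define $\T_r$ by $\mb Z^\top\mb O=\mb O\T_r$ and let $\mb C_r$ be the first block row of $\mb O$, padding with zeros to order $r$.
\end{enumerate}
Step 2 requires a null space and a symmetric eigenvalue problem, and Step 4 requires an ordered Schur decomposition. All matrices have size at most $2\dobs$, and no Lyapunov equation is solved. The state dimension enters only when $\mb K$ and $\mb V_r$ are assembled.

\section{Posterior error bounds for optimal reduced models}\label{sec:bounds}

We now apply Theorem~\ref{thm:matrix} to the covariances of the signal and the noise.

\subsection{Compatible and anticompatible priors}

\begin{theorem}[Optimal posterior bound]\label{thm:main}
Let Assumptions~\ref{ass:gauss} and \ref{ass:lti} hold, and let $\Gpr$ be compatible or anticompatible. For every $\gamma>\sigma_{r+1}$ there is a least-squares model of order $r$ such that $\hGpos\succeq\Gpos$ and
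\begin{equation}\label{eq:main}
\norm{\F-\hF}_\infty\le\gamma,\qquad
\hGpos\preceq(1+\gamma^2)\Gpos,\qquad
\mb M\preceq\gamma^2\Gpos .
\end{equation}
If $\Gpr$ is compatible, then $\T_r$ can be chosen stable. If in addition $r<n$, then $\gamma=\sigma_{r+1}$ is attained with $\T_r$ of spectral radius at most one.

Conversely, if $0\le\gamma<\sigma_{r+1}$, then each inequality in \eqref{eq:main} fails for every $\hG$ of rank at most $r$.
\end{theorem}

\begin{proof}
Let $\mb K=\G\Gpr\G^\top$ and $\mb R=\Gobs$, so that $\mb R^{-1/2}\mb K\mb R^{-1/2}=\F\F^\top$ and $\nabla\mb R=\mb 0$.

Suppose that $\Gpr$ is compatible. Then $\nabla\mb K\succeq0$ by \eqref{eq:disp}. Take $(\mb C_r,\T_r)$ from Theorem~\ref{thm:matrix}, using its last assertion for the case $\gamma=\sigma_{r+1}$. If $\Pj\mb v=\mb 0$, then $\mb q=\mb R^{-1/2}\mb v$ lies in $\ker\mb O_r^\top$, and
\[
\norm{\F^\top\mb v}_2^2=\mb q^\top\mb K\mb q\le\gamma^2\norm{\mb v}_2^2 .
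\]
Hence $\norm{(\I-\Pj)\F}_\infty\le\gamma$. Lemma~\ref{lem:proj} gives the remaining bounds.

Suppose that $\Gpr$ is anticompatible, and let $\mb J$ reverse the order of the $n$ blocks. Then $\nabla(\mb J\mb K\mb J)\succeq0$ and $\nabla(\mb J\mb R\mb J)=\mb 0$. The same argument gives $\hG=\mb J\Ob(\mb C',\T')\mb V^\top$ with $\norm{\F-\hF}_\infty<\gamma$. A small perturbation makes $\T'$ invertible and preserves this inequality. Now
\[
\mb J\Ob(\mb C',\T')=\Ob\big(\mb C'(\T')^{n-1},(\T')^{-1}\big),
\]
so $\hG$ is a reduced model. Pass to the least-squares model and apply Lemma~\ref{lem:proj}.

For the converse, let $\hG$ have rank at most $r$. The first inequality forces $\gamma\ge\sigma_{r+1}$ by the Eckart--Young theorem. The second is equivalent to $\I+\F^\top\F\preceq(1+\gamma^2)(\I+\hF^\top\hF)$. It gives $\norm{\F\mb x}_2\le\gamma\norm{\mb x}_2$ on $\ker\hF$, which has codimension at most $r$, so again $\gamma\ge\sigma_{r+1}$. Finally, $\hmpos$ depends only on the projection of $\mb z$ onto $\ran\hF$. By Lemma~\ref{lem:proj}, the third inequality implies $\gamma^2\ge\nu_1\ge\sigma_{r+1}^2$.
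\end{proof}

The bounds \eqref{eq:main} are relative to the posterior uncertainty. For every linear functional of $\mb p$, the root mean square error of the mean is at most $\gamma$ posterior standard deviations, and the variance is overestimated by a factor of at most $1+\gamma^2$. No further constant depends on the dimension, the sampling rate or the noise level. If a tolerance $\gamma>0$ is not a singular value of $\F$, then the least order that meets it is the number of $\sigma_i$ above $\gamma$.

\begin{corollary}[Summed losses]\label{cor:loss}
Under the hypotheses of Theorem~\ref{thm:main}, let $r\le k<\dobs$. The infimum over least-squares models of order $k$ satisfies
\[
\inf\mathcal L_f\le\mathcal L_f^{\mathrm{OLR}}(k)+k\,f(\sigma_{k+1}^2)\le\frac{k+1}{k+1-r}\,\mathcal L_f^{\mathrm{OLR}}(r).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} at order $k$. By \eqref{eq:nu}, $\mathcal L_f\le kf(\gamma^2)+\sum_{i>k}f(\sigma_i^2)$. Letting $\gamma\downarrow\sigma_{k+1}$ gives the first inequality. The middle expression equals $(k+1)f(\sigma_{k+1}^2)+\sum_{i>k+1}f(\sigma_i^2)$, and $(k+1-r)f(\sigma_{k+1}^2)\le\sum_{i=r+1}^{k+1}f(\sigma_i^2)$.
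\end{proof}

The models used here do not depend on $f$. The same factor $(k+1)/(k+1-r)$ is known from column subset selection in the Frobenius norm \cite{GS}.

Changing only $\mb V_r$ gives the OLR covariance itself, with no limit in the number of observations.

\begin{corollary}[Exact OLR covariance]\label{cor:exact}
Under the hypotheses of Theorem~\ref{thm:main}, let $\sigma_r>\gamma>\sigma_{r+1}$. For the pair $(\mb C_r,\T_r)$ of that theorem there is a $\mb V_r$ such that $\hGpos$ equals the rank-$r$ OLR covariance and
\[
\norm{\F-\hF}_\infty\le\sqrt3\,\gamma,\qquad \mb M\preceq3\gamma^2\,\hGpos .
\]
\end{corollary}

\begin{proof}
Let $\mb W_r$ contain the leading $r$ right singular vectors of $\F$. Set $\mb\Sigma_r=\diag(\sigma_1,\dots,\sigma_r)$, $\mb Y=\Pj\F\mb W_r$ and $\mb S=(\mb Y^\top\mb Y)^{1/2}$. Since $\norm{(\I-\Pj)\F}_\infty\le\gamma$,
\[
\mb S^2\preceq\mb\Sigma_r^2\preceq\mb S^2+\gamma^2\I\preceq(\mb S+\gamma\I)^2 .
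\]
Thus $\mb S$ is invertible, and $0\preceq\mb\Sigma_r-\mb S\preceq\gamma\I$ by monotonicity of the matrix square root. The matrix $\mb U=\mb Y\mb S^{-1}$ has orthonormal columns in $\ran\Pj$. Because $\Lpr$ has a left inverse, some $\mb V_r$ gives $\hF=\mb U\mb\Sigma_r\mb W_r^\top$. Then $\hF^\top\hF=\mb W_r\mb\Sigma_r^2\mb W_r^\top$, which yields the OLR covariance.

We have $(\F-\hF)\mb W_r=(\I-\Pj)\F\mb W_r+\mb U(\mb S-\mb\Sigma_r)$. The two terms have orthogonal ranges and norms at most $\gamma$. On $(\ran\mb W_r)^\perp$, the norm of $\F-\hF$ is $\sigma_{r+1}$. Hence $\norm{\F-\hF}_\infty^2\le3\gamma^2$, and Lemma~\ref{lem:mean} bounds $\mb M$.
\end{proof}

\begin{remark}
For $\gamma>\sigma_{r+1}$, we may perturb $\T_r$ in Theorem~\ref{thm:main} to make it invertible. If it has no negative eigenvalue, then $\T_r=e^{\mb A_r\Delta t}$ for a real $\mb A_r$. Otherwise, adding an unobserved copy of the Jordan blocks with negative eigenvalues gives a matrix with a real logarithm \cite{Culver}. The same $\hG$ then has a real continuous-time realization of order at most $2r$.
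\end{remark}

\subsection{Continuous observation on a finite interval}

For continuous observation, no additional states are needed. Let $\mb h(t)=\Geps^{-1/2}\mb Ce^{\mb At}\Lpr$ be the prior-driven impulse response of \cite{KL}. For $0<\mathcal T<\infty$, define $\mathcal F\colon\R^s\to L^2(0,\mathcal T;\R^{\dout})$ by $\mathcal F\mb x=\mb h(\cdot)\mb x$.

\begin{theorem}[Time-limited bound]\label{thm:cont}
Suppose that $\mb A\Gpr+\Gpr\mb A^\top\preceq0$. For every $r\ge1$ there are real matrices $\mb C_r$, $\mb L_r$ and $\mb A_r\in\R^{r\times r}$, with the spectrum of $\mb A_r$ in the closed left half-plane, such that $\mb h_r(t)=\Geps^{-1/2}\mb C_re^{\mb A_rt}\mb L_r$ satisfies
\[
\max_{\norm{\mb x}_2=1}\norm{(\mb h-\mb h_r)\mb x}_{L^2(0,\mathcal T)}=\sigma_{r+1}(\mathcal F).
\]
\end{theorem}

\begin{proof}
By the Eckart--Young theorem, only the upper bound needs proof. If $\sigma_{r+1}(\mathcal F)=\sigma_1(\mathcal F)$, take $\mb h_r=\mb 0$. Otherwise we may lower $r$ and assume $\sigma_r(\mathcal F)>\sigma_{r+1}(\mathcal F)$.

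Let $\delta=\mathcal T/n$, and define $\mathcal F_n$ by replacing $\mb h$ with the step function that equals $\mb h(k\delta)$ on $[k\delta,(k+1)\delta)$. Then $\mathcal F_n\to\mathcal F$ in norm. In an orthonormal basis of step functions, $\mathcal F_n$ is the matrix $\sqrt\delta\,\Ob(\Geps^{-1/2}\mb C,e^{\mb A\delta})\Lpr$. For $n>r$, Theorem~\ref{thm:main} gives a propagator $\T_{(n)}$ of spectral radius at most one, whose projector satisfies
\begin{equation}\label{eq:step}
\mathcal F_n^*\Pj_n\mathcal F_n\succeq\mathcal F_n^*\mathcal F_n-\sigma_{r+1}(\mathcal F_n)^2\,\I .
\end{equation}
For large $n$ the right-hand side has $r$ positive eigenvalues, so $\Pj_n$ has rank $r$. After a change of reduced basis, $\Pj_n=\mb O_{(n)}\mb O_{(n)}^*$. Here $\mb O_{(n)}$ is an $\R^{\dout\times r}$-valued step function with $L^2$-orthonormal columns, and $\mb O_{(n)}(t+\delta)=\mb O_{(n)}(t)\T_{(n)}$ for $t<\mathcal T-\delta$.

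Along a subsequence, $\mb O_{(n)}$ converges weakly to some $\mb O$ of operator norm at most one. Passing to the limit in \eqref{eq:step} gives
\begin{equation}\label{eq:limit}
\mathcal F^*\mb O\mb O^*\mathcal F\succeq\mathcal F^*\mathcal F-\sigma_{r+1}(\mathcal F)^2\,\I .
\end{equation}
In particular, the columns of $\mb O$ are linearly independent.

Put $\mb A_{(n)}=(\T_{(n)}-\I)/\delta$. For $\phi\in C_c^\infty((0,\mathcal T);\R^{\dout\times r})$ and large $n$,
\[
\Big(\int\phi^\top\mb O_{(n)}\,dt\Big)\mb A_{(n)}
=\int\frac{(\phi(t-\delta)-\phi(t))^\top}{\delta}\,\mb O_{(n)}(t)\,dt
\longrightarrow-\int\dot\phi^\top\mb O\,dt .
\]
By linear independence, some $\phi$ has $\int\phi^\top\mb O\,dt=\I$. This choice shows that $\mb A_{(n)}$ converges to a matrix $\mb A_r$. The eigenvalues of $\mb A_{(n)}$, and hence those of $\mb A_r$, have nonpositive real part. General $\phi$ then give $\dot{\mb O}=\mb O\mb A_r$ in the sense of distributions, so $\mb O(t)=\Geps^{-1/2}\mb C_re^{\mb A_rt}$ for some $\mb C_r$.

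The orthogonal projector $\Pj$ onto $\ran\mb O$ satisfies $\Pj\succeq\mb O\mb O^*$. By \eqref{eq:limit}, $(\I-\Pj)\mathcal F$ has norm at most $\sigma_{r+1}(\mathcal F)$. Define $\mb L_r$ by $\Pj\mathcal F=\mb O\mb L_r$.
\end{proof}

\subsection{Ensemble priors and general priors}

The sample covariance of a small ensemble is typically incompatible, even when the ensemble is drawn from a compatible law. Such priors motivated PD-BT \cite{KQF}. They cost only a constant factor.

\begin{theorem}[Ensemble priors]\label{thm:ens}
Let Assumptions~\ref{ass:gauss} and \ref{ass:lti} hold. Let $\Gpr$ be the sample covariance of $N+1$ independent draws from $\mathcal N(\mb 0,\mb P)$, where $\mb P$ is compatible. Suppose that $r<n$ and $\theta=\sqrt{(r+1)/N}<1$. Then there is a pair $(\mb C_r,\T_r)$ that does not depend on the draws, with $\T_r$ of spectral radius at most one, whose least-squares model satisfies
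\[
\E\norm{\F-\hF}_\infty\le\frac{2+\theta}{1-\theta}\;\E\,\sigma_{r+1}(\F).
\]
Here the expectations are over the ensemble.
\end{theorem}

\begin{proof}
Let $\mb B=\Gobs^{-1/2}\G\mb P^{1/2}$, $\tau=\sigma_{r+1}(\mb B)$ and $t=(\sum_{i>r+1}\sigma_i(\mb B)^2)^{1/2}$. Theorem~\ref{thm:main}, applied with prior covariance $\mb P$, gives a pair with $\norm{(\I-\Pj)\mb B}_\infty\le\tau$. Since $\sigma_i((\I-\Pj)\mb B)\le\sigma_i(\mb B)$, we also have $\norm{(\I-\Pj)\mb B}_F\le\sqrt{r+1}\,\tau+t$.

Both $\norm{(\I-\Pj)\F}_\infty$ and $\sigma_{r+1}(\F)$ depend only on $\F\F^\top$. By the Wishart law of the sample covariance, we may replace $\F$ by $\mb B\mb\Xi/\sqrt N$, where $\mb\Xi\in\R^{d\times N}$ has independent standard normal entries. Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:ensup}
\E\norm{\F-\hF}_\infty\le(1+\theta)\tau+t/\sqrt N .
\end{equation}
If $\tau=0$, we are done. Otherwise put $\bar\sigma=\E\,\sigma_{r+1}(\F)$. By rotation invariance, we may take $\mb B=\diag(\sigma_i(\mb B))$ when computing $\bar\sigma$. Deleting rows or columns does not increase singular values, and we use this twice.

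Keep the first $r+1$ rows. The smallest singular value of a standard Gaussian $(r+1)\times N$ matrix has expectation at least $\sqrt N-\sqrt{r+1}$ \cite[Theorem~II.13]{DS}, so $\bar\sigma\ge(1-\theta)\tau$. Alternatively, delete the first $r$ rows and keep $r+1$ columns. Lemma~\ref{lem:gauss} then gives $\bar\sigma\ge t/\sqrt N-\theta\tau$. The right-hand side of \eqref{eq:ensup} is therefore at most $\bar\sigma+(1+2\theta)\tau\le\bar\sigma(2+\theta)/(1-\theta)$.
\end{proof}

For each ensemble, Lemma~\ref{lem:proj} gives the posterior bounds in \eqref{eq:main} with $\gamma=\norm{\F-\hF}_\infty$. The factor in Theorem~\ref{thm:ens} is at most five when $N\ge4(r+1)$. The ISS1R experiment of \cite{KL} has a prior of this type, with $N=89$ and $n=80$. There the factor is below five for $r\le21$ and below ten for $r\le43$.

For an arbitrary prior, let $e_r$ be the infimum of $\norm{\F-\hF}_\infty$ over reduced models of order $r$ with stable $\T_r$.

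\begin{theorem}[General priors]\label{thm:general}
Under Assumptions~\ref{ass:gauss} and \ref{ass:lti},
\[
e_r^2=\inf\big\{\lambda_{r+1}(\Gobs^{-1/2}\mb K\Gobs^{-1/2}) : \mb K\succeq\G\Gpr\G^\top,\ \nabla\mb K\succeq0\big\}.
\]
In particular, if $\Gpr\preceq\mb P\preceq\kappa^2\Gpr$ for a compatible $\mb P$, then $e_r\le\kappa\,\sigma_{r+1}$.
\end{theorem}

\begin{proof}
For an admissible $\mb K$, apply Theorem~\ref{thm:matrix} with $\mb R=\Gobs$. Inequality \eqref{eq:matrix} remains true with $\G\Gpr\G^\top$ in place of $\mb K$. As in the proof of Theorem~\ref{thm:main}, this gives $e_r\le\gamma$, so $e_r^2$ is at most the infimum.

Conversely, let a stable model have error less than $\gamma$. Then $\G\Gpr\G^\top-\gamma^2\Gobs$ is negative definite on $\ker\mb O_r^\top$. The matrix $\mb P_r=\sum_{k\ge0}\T_r^k(\T_r^\top)^k$ satisfies $\mb P_r\succeq\I$ and $\T_r\mb P_r\T_r^\top\preceq\mb P_r$. By a Schur complement argument,
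\[
\mb K=\gamma^2\Gobs+c\,\mb O_r\mb P_r\mb O_r^\top\succeq\G\Gpr\G^\top
\]
for large $c$. By \eqref{eq:disp}, $\nabla\mb K\succeq0$, and the objective at $\mb K$ equals $\gamma^2$. For the last assertion, take $\mb K=\G\mb P\G^\top$.
\end{proof}

\section{Examples}\label{sec:examples}

We first test the factors in Corollary~\ref{cor:loss} and Theorem~\ref{thm:general}, and then compare Theorem~\ref{thm:main} with balancing. All examples have white noise. We write $\mb e_j$ and $\mb u_j$ for the coordinate vectors of the state and data spaces, indexed from zero.

\subsection{Sharpness of the bounds}

\begin{proposition}\label{prop:sharp}
For every $r\ge1$ and $\varepsilon>0$ there is a problem with a compatible prior, $\dout=1$, $n=2r+1$ and $\sigma_{r+1}>0$ in which every least-squares model of order $r$ has
\[
\mathcal L_f\ge(r+1-\varepsilon)\,\mathcal L_f^{\mathrm{OLR}}(r)
\]
for both $f(\nu)=\nu$ and $f(\nu)=\frac12\log(1+\nu)$.
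\end{proposition}

\begin{proof}
Let $d=r+1$, $\Gpr=\I$, $\Gobs=\eta^{-2}\I$ and $0<\delta<1$. Set
\[
\T\mb e_0=\mb e_r,\qquad \T\mb e_r=\delta\mb e_{r-1},\qquad \T\mb e_j=\mb e_{j-1}\ \ (0<j<r),\qquad \mb C=\delta^{-1}\mb e_0^\top .
\]
Then $\T\T^\top\preceq\I$. The columns of $\G$ are $\mb g_j=\delta^{-1}\mb u_j+\mb u_{r+1+j}$ for $j<r$, and $\mb g_r=\mb u_r$. They are orthogonal, so $\sigma_{r+1}(\G)=1$. We claim that
\begin{equation}\label{eq:claim}
\liminf_{\delta\to0}\ \inf_{\mb C_r,\T_r}\norm{(\I-\Pj)\G}_F^2\ge r+1 .
\end{equation}
It suffices to consider pairs for which the squared norm is at most $r+1$. Let $(b_0,\dots,b_r)$ be the coefficient vector of the characteristic polynomial of $\T_r$, scaled to unit length. By the Cayley--Hamilton theorem, the vectors $\mb q_k=\sum_ib_i\mb u_{k+i}$, $0\le k\le r$, satisfy $\Pj\mb q_k=\mb 0$. For $j<r$ we obtain $|b_j|/\delta=|\mb q_0^\top\mb g_j|\le\sqrt{r+1}$. Hence, uniformly over these pairs, $|b_r|\to1$ and $\mb Q=[\mb q_0,\dots,\mb q_r]$ has $\norm{\mb Q}_\infty\to1$. Moreover, $\mb q_0^\top\mb g_r=b_r$ and $\mb q_k^\top\mb g_{k-1}=b_r$ for $1\le k\le r$. Thus
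\[
(r+1)b_r^2\le\norm{\mb Q^\top\G}_F^2\le\norm{\mb Q}_\infty^2\norm{(\I-\Pj)\G}_F^2,
\]
which proves \eqref{eq:claim}.

Fix a small $\delta$ and let $\eta\to0$. Since $\F=\eta\G$, both losses satisfy $\mathcal L_f=f'(0)\eta^2\norm{(\I-\Pj)\G}_F^2+O(\eta^4)$ uniformly in $\Pj$. On the other hand, $\mathcal L_f^{\mathrm{OLR}}(r)=f(\eta^2)$.
\end{proof}

\begin{proposition}\label{prop:kappa}
For $j\ge r\ge1$ and $\kappa\ge1$ there is a problem with $\sigma_{r+1}=1$ and a compatible $\mb P$ satisfying $\Gpr\preceq\mb P\preceq\kappa^2\Gpr$, in which every reduced model of order $r$ has
\[
\norm{\F-\hF}_\infty\ge\kappa\sqrt{1-r/(j+1)} .
\]
\end{proposition}

\begin{proof}
Let $d=n=2j+1$, $\T\mb e_0=\mb 0$, $\T\mb e_k=\mb e_{k-1}$ for $k\ge1$, $\mb C=\mb e_0^\top$ and $\Gobs=\I$. Then $\G=\I$. Take $\Lpr=\I+(\kappa-1)\mb e_j\mb e_j^\top$ and $\mb P=\kappa^2\I$. We have $(\F-\hF)\mb e_j=\kappa(\mb u_j-\mb y)$ for some $\mb y\in\ran\mb O_r$. The Hankel matrix $(y_{a+b})_{a,b=0}^j$ has rank at most $r$, whereas the Hankel matrix of $\mb u_j$ is a permutation matrix. Their squared Frobenius distance is at least $j+1-r$ and at most $(j+1)\norm{\mb u_j-\mb y}_2^2$.
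\end{proof}

Thus the factor $\kappa$ in Theorem~\ref{thm:general} is sharp. Without a condition on the prior, Theorem~\ref{thm:main} fails even up to a constant factor.

\subsection{Comparison with balancing}

Recall that OLR-BT balances $\Gpr$ against $\mb Q_\infty=\int_0^\infty e^{\mb A^\top t}\mb C^\top\Geps^{-1}\mb Ce^{\mb At}\,dt$. PD-BT balances $\mb P_\infty=\int_0^\infty e^{\mb At}\Gpr e^{\mb A^\top t}\,dt$ against $\mb Q_\infty$, and PD-TLBT stops both integrals at $t_n$.

\begin{proposition}\label{prop:bt}
For each of OLR-BT, PD-BT and PD-TLBT, there are problems with $\mb A=\mb A^\top\prec0$, $\mb A\Gpr+\Gpr\mb A\preceq0$, finitely many equidistant observations, $\sigma_2\le6$ and arbitrarily large $\sigma_1$, such that the model of order one satisfies
\[
\norm{\F-\hF}_\infty\ge\sigma_1-6 .
\]
Moreover, this model satisfies $\mb M\preceq\gamma^2\Gpos$ only if $1+\gamma^2\ge(1+\sigma_1^2)/37$.
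\end{proposition}

\begin{proof}
Let $\Pj$ project onto $\ran\hF$. It suffices to arrange $\norm{\Pj\F}_\infty\le6$. Indeed, then $\norm{(\I-\Pj)\F}_\infty\ge\sigma_1-6$ and $1+\nu_1\ge(1+\sigma_1^2)/37$, and Lemma~\ref{lem:proj} applies.

Take $t_k=k\Delta t$ and $\Geps=\I/\Delta t$. The scalar factor in $\Geps$ does not affect the reduced dynamics, so we omit it from $\mb Q_\infty$. As $\Delta t\to0$ and $n\Delta t\to\infty$, the weighted inner products of sampled decaying exponentials converge to their inner products in $L^2(0,\infty)$. It is therefore enough to prove strict inequalities for the limiting operator $\mathcal F\mb x=\mb Ce^{\mb A\,\cdot}\Lpr\mb x$. Fix $\Lambda\ge20$.

For PD-BT, let $\mb A=-\diag(1,a)$ with $0<a<\Lambda^{-2}$, $\mb C=\diag(\sqrt2\Lambda,\sqrt{2a})$ and $\Gpr=\I$. The singular values of $\mathcal F$ are $\Lambda$ and $1$. Since $\mb P_\infty\mb Q_\infty=\frac12\diag(\Lambda^2,1/a)$, the method keeps the second coordinate, and $\Pj\mathcal F$ has norm one. PD-TLBT makes the same choice for large $t_n$.

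For OLR-BT, let $\mb A=-\diag(4^j)_{j=0}^N$ and $v_j(t)=2^{j+1/2}e^{-4^jt}$. These functions have unit norm, and $2^{-|i-j|}\le\langle v_i,v_j\rangle\le2^{1-|i-j|}$. Summing rows shows that their Gram matrix has norm at most five. Choose the row vector $\mb C$ so that
\[
\mathcal W\mb x:=\mb Ce^{\mb A\,\cdot}\mb x=\sqrt\Lambda\,x_0v_0+\sum_{j\ge1}x_jv_j,
\]
and set $\Gpr=\mathcal W^*\mathcal W=\mb Q_\infty$. Then $\mb A\Gpr+\Gpr\mb A=-\mb C^\top\mb C$ and
\begin{equation}\label{eq:WW}
(\mathcal F\mathcal F^*)^{1/2}=\mathcal W\mathcal W^*=\Lambda v_0v_0^*+\sum_{j\ge1}v_jv_j^* .
\end{equation}
Hence $\sigma_2(\mathcal F)\le5$, and $\lambda:=\sigma_1(\mathcal F)=\lambda_1(\Gpr)$ lies in $[\Lambda,\Lambda+5]$.

Since the two Gramians coincide, OLR-BT is the Galerkin projection onto the leading unit eigenvector $\mb w$ of $\Gpr$. By the Perron--Frobenius theorem, we may take $\mb w$ positive. From $\sqrt\Lambda\le\norm{\mathcal W\mb w}_{L^2}\le\sqrt\Lambda\,w_0+\sqrt5$ we get $w_0\ge\frac12$. The eigenvalue equation gives $\lambda w_j\ge\sqrt\Lambda\,2^{-j}w_0$ for $j\ge1$. The reduced decay rate therefore satisfies
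\[
a=-\mb w^\top\mb A\mb w=\sum_j4^jw_j^2\ge\frac{N\Lambda}{4(\Lambda+5)^2}.
\]
The reduced output is a multiple of the unit vector $u(t)=\sqrt{2a}\,e^{-at}$. By \eqref{eq:WW},
\[
\norm{\mathcal F^*u}_2\le\Lambda\langle v_0,u\rangle+5=\frac{2\Lambda\sqrt a}{1+a}+5,
\]
which is less than six for large $N$.
\end{proof}

In these problems, Theorem~\ref{thm:main} provides a model of order one with $\gamma=6$. The example for OLR-BT uses dense observations on a long horizon, which is the regime in which \cite{Qian} obtains the optimal covariance. The method finds the informed direction in parameter space, but its output is almost orthogonal to the corresponding signal, so the mean is wrong.

\section{Discussion of further smoothing problems}\label{sec:further}

Theorem~\ref{thm:matrix} uses only the second moments of the signal and the noise. We give two further consequences.

\paragraph{Model error}
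Let $\mb x_0=\mb p$ and $\mb x_{k+1}=\T\mb x_k+\mb w_k$, where the $\mb w_k\sim\mathcal N(\mb 0,\mb\Gamma_w)$ are independent of each other, of $\mb p$ and of the measurement noise. Suppose that $\mb C\mb x_0,\dots,\mb C\mb x_{n-1}$ are observed. Inference of $\mb p$ then has an effective noise covariance $\mb R$ that includes the propagated model errors. Its blocks satisfy
\[
\mb R_{j+1,k+1}-\mb R_{j,k}=\mb C\T^j\mb\Gamma_w(\T^\top)^k\mb C^\top,\qquad 0\le j,k\le n-2 .
\]
Thus $\nabla\mb R\preceq0$, and the proof of Theorem~\ref{thm:main} for compatible priors applies with $\Gobs=\mb R$. Only the forward model is reduced here, and $\mb R$ is kept exact.

\paragraph{Nonlinear dynamics}
Let the prior be any probability measure that is invariant under a measurable map $\Phi$. Let $g$ be a square-integrable $\R^{\dout}$-valued function, and let $\mathcal G(\mb p)=(g(\Phi^k(\mb p)))_{k=0}^{n-1}$. The data are $\mathcal G(\mb p)+\boldsymbol\epsilon$, with independent Gaussian noise and block Toeplitz $\Gobs\succ0$. Put $\mb K=\E[\mathcal G\mathcal G^\top]$ and $\sigma_i^2=\lambda_i(\Gobs^{-1/2}\mb K\Gobs^{-1/2})$.

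\begin{proposition}
In this setting, for every $\gamma>\sigma_{r+1}$ there are $\mb C_r$, a stable $\T_r$ and an $\R^r$-valued function $\psi$ such that $\widehat{\mathcal G}=\Ob(\mb C_r,\T_r)\psi$ satisfies
\[
\E\big[(\mathcal G-\widehat{\mathcal G})(\mathcal G-\widehat{\mathcal G})^\top\big]\preceq\gamma^2\Gobs,\qquad
\E\,D_{\mathrm{KL}}(\pi_{\mathrm{pos}}\,\|\,\widehat\pi_{\mathrm{pos}})\le\frac12\sum_i\log\big(1+\min\{\gamma^2,\sigma_i^2\}\big),
\]
where $\pi_{\mathrm{pos}}$ and $\widehat\pi_{\mathrm{pos}}$ are the posteriors for $\mathcal G$ and $\widehat{\mathcal G}$.
\end{proposition}

\begin{proof}
Invariance of the prior gives $\nabla\mb K=\mb 0$, so Theorem~\ref{thm:matrix} applies. Choose $\psi$ so that $\Gobs^{-1/2}\widehat{\mathcal G}=\Pj\Gobs^{-1/2}\mathcal G$. The matrix $\mb D=(\I-\Pj)\Gobs^{-1/2}\mb K\Gobs^{-1/2}(\I-\Pj)$ has $\lambda_i(\mb D)\le\min\{\gamma^2,\sigma_i^2\}$, which gives the first bound.

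As in Lemma~\ref{lem:proj}, $\widehat\pi_{\mathrm{pos}}$ is the conditional law of $\mb p$ given $\Pj\mb z$. The expected divergence is therefore the conditional mutual information $I(\mb p;(\I-\Pj)\mb z\mid\Pj\mb z)$. The two parts of $\mb z$ are independent given $\mb p$, so this is at most $I(\mb p;(\I-\Pj)\mb z)$. The latter is at most $\frac12\log\det(\I+\mb D)$, because the centered Gaussian maximizes entropy for given second moments.
\end{proof}

The first bound matches the worst-direction error of the leading $r$ principal components of the output trajectories, although the latent dynamics are linear. The encoder $\psi$ is in general nonlinear, and we make no claim that it is cheap to evaluate.

\section{Conclusion}\label{sec:conclusion}

For equidistant observations, stationary noise and a compatible or anticompatible prior, the best worst-direction posterior accuracy of discrete-time LTI models of order $r$ equals that of unrestricted forward models of rank $r$. It is determined by one eigenvalue of the prior-preconditioned Hessian. For summed losses, for sufficiently large ensembles drawn from a compatible law, and for priors comparable to a compatible one, the dynamical structure costs explicit factors. The unbounded losses of balancing in Proposition~\ref{prop:bt} are thus due to those methods and not to the class of reduced models.

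Several questions remain. Our proof uses the time shift and does not cover irregular observation times. Theorem~\ref{thm:general} characterizes the optimum for arbitrary priors, but gives no efficient way to compute it. The construction in Section~\ref{sec:matrix} works with dense matrices in the data space, and we have not tested it numerically or analyzed its rounding errors. A state-space version would be useful for long observation records.

\appendix

\section{Auxiliary results}\label{app:aux}

We prove Lemma~\ref{lem:proj} and two estimates used in Section~\ref{sec:bounds}.

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
The difference $\norm{\mb z-\Pj\F\mb x}_2^2-\norm{\Pj\mb z-\Pj\F\mb x}_2^2$ does not depend on $\mb x$. The approximate likelihood is thus proportional to the exact likelihood of $\Pj\mb z$, which proves the first assertion.

It follows that $\hmpos=\E[\mpos\mid\Pj\mb z]$, and the law of total covariance gives $\mb M=\hGpos-\Gpos$. By the definition of the $\nu_i$, the least $c$ with $\mb M\preceq c\,\Gpos$ is $\nu_1$. A conditional expectation minimizes the matrix of second moments of the error in the Loewner order, which proves the last assertion.

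The $\nu_i$ are the min-max values of the quotient
\[
\frac{\norm{(\I-\Pj)\F\mb x}_2^2}{\norm{\mb x}_2^2+\norm{\Pj\F\mb x}_2^2}.
\]
It is bounded by $\norm{\F-\hF}_\infty^2$ and by $\norm{\F\mb x}_2^2/\norm{\mb x}_2^2$, which gives the upper bound on $\nu_i$. For the lower bound we may assume $r+i\le s$. The span of the leading $r+i$ right singular vectors of $\F$ meets $\ker\Pj\F$ in dimension at least $i$. On this intersection the quotient is at least $\sigma_{r+i}^2$.
\end{proof}

\begin{lemma}\label{lem:mean}
Under Assumption~\ref{ass:gauss}, every linear $\hG$ satisfies $\mb M\preceq\norm{\F-\hF}_\infty^2\,\hGpos$.
\end{lemma}

\begin{proof}
Put $\mb\Delta=\F-\hF$, $\mb S=(\I+\hF^\top\hF)^{-1}$ and $\mb N=\I+\F\F^\top$. Then $\mpos-\hmpos=\Lpr(\F^\top\mb N^{-1}-\mb S\hF^\top)\mb z$, and multiplying out shows that
\[
\F^\top\mb N^{-1}-\mb S\hF^\top=\mb S\,(\mb\Delta^\top-\hF^\top\mb\Delta\F^\top)\,\mb N^{-1}=\mb S^{1/2}\mb X\mb N^{-1/2},
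\]
where
\[
\mb X=\Big(\mb S^{1/2}\begin{bmatrix}\I&-\hF^\top\end{bmatrix}\Big)
\begin{bmatrix}\mb\Delta^\top&\mb 0\\ \mb 0&\mb\Delta\end{bmatrix}
\Big(\begin{bmatrix}\I\\ \F^\top\end{bmatrix}\mb N^{-1/2}\Big).
\]
The first factor has orthonormal rows and the last has orthonormal columns, so $\norm{\mb X}_\infty\le\norm{\mb\Delta}_\infty$. Since $\mb z$ has covariance $\mb N$, we obtain $\mb M=\Lpr\mb S^{1/2}\mb X\mb X^\top\mb S^{1/2}\Lpr^\top\preceq\norm{\mb\Delta}_\infty^2\hGpos$.
\end{proof}

The next lemma is a standard consequence of Gaussian comparison inequalities.

\begin{lemma}\label{lem:gauss}
Let $\mb B$ be a fixed matrix, and let $\mb\Xi$ have $k$ columns and independent standard normal entries. Then
\[
\E\norm{\mb B\mb\Xi}_\infty\le\norm{\mb B}_F+\sqrt k\,\norm{\mb B}_\infty,\qquad
\E\,\sigma_k(\mb B\mb\Xi)\ge\big(\norm{\mb B}_F^2-\norm{\mb B}_\infty^2\big)^{1/2}-\sqrt k\,\norm{\mb B}_\infty .
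\]
\end{lemma}

\begin{proof}
Let $\mb u$ range over the unit sphere of $\R^k$, and let $\mb v$ range over the image of the unit sphere under $\mb B^\top$. With independent standard normal vectors $\mb g$ and $\mb g'$, put $X_{\mb u\mb v}=\mb v^\top\mb\Xi\mb u$ and $Y_{\mb u\mb v}=\mb v^\top\mb g+\norm{\mb B}_\infty\mb u^\top\mb g'$. Then
\[
\E(X_{\mb u\mb v}-X_{\mb u'\mb v'})^2=\norm{\mb v-\mb v'}_2^2+(\mb v^\top\mb v')\norm{\mb u-\mb u'}_2^2\le\E(Y_{\mb u\mb v}-Y_{\mb u'\mb v'})^2,
\]
with equality when $\mb u=\mb u'$. For centered Gaussian processes with these properties, the Sudakov--Fernique and Gordon inequalities \cite{Gordon,DS} state that
\[
\E\max_{\mb u,\mb v}X_{\mb u\mb v}\le\E\max_{\mb u,\mb v}Y_{\mb u\mb v},\qquad
\E\min_{\mb u}\max_{\mb v}X_{\mb u\mb v}\ge\E\min_{\mb u}\max_{\mb v}Y_{\mb u\mb v}.
\]
The left-hand sides are the two expectations in the lemma. The right-hand sides equal $\E\norm{\mb B\mb g}_2\pm\norm{\mb B}_\infty\E\norm{\mb g'}_2$. Finally, $\E\norm{\mb g'}_2\le\sqrt k$, and the Gaussian Poincar\'e and Jensen inequalities give $\norm{\mb B}_F^2-\norm{\mb B}_\infty^2\le(\E\norm{\mb B\mb g}_2)^2\le\norm{\mb B}_F^2$.
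\end{proof}

\section{Proof of the matrix theorem}\label{app:proof}

The shift $\mb E_0\mb q\mapsto\mb E_1\mb q$ is defined only on a subspace of $\R^{\dobs}$. The main step is to extend it to the whole space in such a way that it still decreases a given indefinite form.

\begin{lemma}\label{lem:key}
Let $\mb H\in\R^{\dobs\times\dobs}$ be symmetric and invertible, with exactly $\ell$ positive eigenvalues, and suppose that $\nabla\mb H\succ0$. Then there are $\mb C_\ell$ and a stable $\T_\ell\in\R^{\ell\times\ell}$ such that $\mb O=\Ob(\mb C_\ell,\T_\ell)$ has orthonormal columns and $\mb H$ is negative definite on $\ker\mb O^\top$. For $\ell=0$, the matrix $\mb O$ is empty.
\end{lemma}

\begin{proof}
\emph{Step 1: extension of the shift.}
On $\R^{\dobs}\times\R^{\dobs}$, consider the nondegenerate form $\mb x_0^\top\mb H\mb x_0-\mb x_1^\top\mb H\mb x_1$. It has $\ell+(\dobs-\ell)=\dobs$ positive squares. Its restriction to the subspace of pairs $(\mb E_0\mb q,\mb E_1\mb q)$ has matrix $\nabla\mb H$. This subspace is therefore positive definite, and it has dimension $\dobs-\dout$. Its orthogonal complement with respect to the form is
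\[
\{(\mb x_0,\mb x_1):\mb E_0^\top\mb H\mb x_0=\mb E_1^\top\mb H\mb x_1\}.
\]
By Sylvester's law of inertia, the form has $\dout$ positive squares on this complement. Hence there are $\mb X_0,\mb X_1\in\R^{\dobs\times\dout}$ for which the square matrices $\mb S_i=[\mb E_i,\mb X_i]$ satisfy
\[
\mb S_0^\top\mb H\mb S_0-\mb S_1^\top\mb H\mb S_1
=\diag\big(\nabla\mb H,\ \mb X_0^\top\mb H\mb X_0-\mb X_1^\top\mb H\mb X_1\big)\succ0 .
\]
The left-hand side stays positive definite under small changes of $\mb X_0$. We may thus assume that the last block of $\mb X_0$ is invertible, so that $\mb S_0$ is invertible. Then $\mb Z=\mb S_1\mb S_0^{-1}$ satisfies
\begin{equation}\label{eq:stein}
\mb Z\mb E_0=\mb E_1,\qquad \mb H-\mb Z^\top\mb H\mb Z\succ0 .
\end{equation}

\emph{Step 2: inertia.}
We use the classical inertia argument for the Stein inequality in \eqref{eq:stein}. A complex eigenpair $(\zeta,\mb v)$ of $\mb Z$ satisfies $(1-|\zeta|^2)\,\mb v^*\mb H\mb v>0$, so $|\zeta|\ne1$. Thus $\R^{\dobs}=\mathcal S\oplus\mathcal U$, where $\mathcal S$ and $\mathcal U$ are the real invariant subspaces for the eigenvalues inside and outside the unit circle.

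For $\mb 0\ne\mb x\in\mathcal S$, the sequence $(\mb Z^k\mb x)^\top\mb H(\mb Z^k\mb x)$ is nonincreasing, decreases strictly at the first step, and tends to zero. Hence $\mb x^\top\mb H\mb x>0$. On $\mathcal U$, the map $\mb Z$ is invertible. For $\mb 0\ne\mb x\in\mathcal U$, the sequence $(\mb Z^{-k}\mb x)^\top\mb H(\mb Z^{-k}\mb x)$ increases strictly to zero, so $\mb x^\top\mb H\mb x<0$. It follows that $\dim\mathcal S\le\ell$ and $\dim\mathcal U\le\dobs-\ell$, and both are equalities.

\emph{Step 3: realization.}
Let the columns of $\mb O$ be an orthonormal basis of the Euclidean orthogonal complement $\mathcal U^\perp$. This space has dimension $\ell$ and is invariant under $\mb Z^\top$, so $\mb Z^\top\mb O=\mb O\T_\ell$ for some $\T_\ell$. The eigenvalues of $\T_\ell$ are those of the map induced by $\mb Z$ on $\R^{\dobs}/\mathcal U\cong\mathcal S$. Hence $\T_\ell$ is stable. By \eqref{eq:stein},
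\[
\mb E_1^\top\mb O=\mb E_0^\top\mb Z^\top\mb O=\mb E_0^\top\mb O\T_\ell .
\]
By \eqref{eq:shift}, $\mb O=\Ob(\mb C_\ell,\T_\ell)$, where $\mb C_\ell$ is the first block row of $\mb O$. Finally, $\ker\mb O^\top=\mathcal U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Let $\gamma^2>\lambda$. By Sylvester's law, $\lambda_{r+1}(\mb K-\gamma^2\mb R)<0$. Put $\mb D=\diag(n\I,(n-1)\I,\dots,\I)$ and $\mb H=\mb K-\gamma^2\mb R+\eta\mb D$. Since $\nabla\mb D=\I$, we have $\nabla\mb H\succeq\eta\I$. Moreover, $\det\mb H$ is a nonzero polynomial in $\eta$. For all sufficiently small $\eta>0$, the matrix $\mb H$ is therefore invertible and has $\ell\le r$ positive eigenvalues. Apply Lemma~\ref{lem:key}. Because $\mb K-\gamma^2\mb R\preceq\mb H$, inequality \eqref{eq:matrix} holds on $\ker\mb O^\top$. Padding with zeros to order $r$ preserves this kernel and stability.

Now let $r<n$, and apply this construction to a sequence $\gamma_j^2\downarrow\lambda$. Along a subsequence, the order $\ell$ is constant and the matrices $\mb O_{(j)}=\Ob(\mb C_{(j)},\T_{(j)})$ converge to a matrix $\mb O$ with orthonormal columns. If $\ell=0$, then $\mb K\preceq\lambda\mb R$ and we are done.

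Otherwise, we show that the $\T_{(j)}$ are bounded. Their eigenvalues lie in the unit disc, so the absolute values of the nonleading coefficients of each characteristic polynomial sum to at most $2^\ell-1$. Since $\ell\le n-1$, the Cayley--Hamilton theorem expresses the last block row of $\mb O_{(j)}$ through the preceding $\ell$ block rows with these coefficients. Thus
\[
\norm{\mb x}_2=\norm{\mb O_{(j)}\mb x}_2\le2^\ell\,\norm{\mb E_0^\top\mb O_{(j)}\mb x}_2\qquad\text{for all }\mb x\in\R^\ell .
\]
Replacing $\mb x$ by $\T_{(j)}\mb x$ and using \eqref{eq:shift} gives
\[
\norm{\T_{(j)}\mb x}_2\le2^\ell\,\norm{\mb E_1^\top\mb O_{(j)}\mb x}_2\le2^\ell\,\norm{\mb x}_2 .
\]
A further subsequence of the $\T_{(j)}$ therefore converges to a matrix $\T_\ell$ of spectral radius at most one, and $\mb O=\Ob(\mb C_\ell,\T_\ell)$. For $\mb q\in\ker\mb O^\top$, the vectors $(\I-\mb O_{(j)}\mb O_{(j)}^\top)\mb q$ lie in $\ker\mb O_{(j)}^\top$ and converge to $\mb q$. Passing to the limit in \eqref{eq:matrix} gives the assertion for $\gamma^2=\lambda$.
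\end{proof}

\end{document}
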